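# One-Round Divide-and-Conquer Bayesian Inference in Hidden Markov Models with Any Number of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer inference in a hidden Markov model splits a series into $K$ blocks of length $m$, processes the blocks in parallel, and merges the output. The guarantee of Wang and Srivastava for their block filtered posterior limits the growth of $K$, gives no rate, and needs a centre equivalent to the full-data maximum likelihood estimator. We remove these three limitations. First, we prove asymptotic normality of the subset and block filtered posteriors for every $K$, without their assumptions on the prediction filter and the subset covariances. Second, we construct a combination rule that uses one message of $O(\log m)$ bits per block and no full-data estimator. In smooth models its total variation and rescaled Wasserstein errors fall below any prescribed power of $1/m$, uniformly in $K$. Each block needs only $O(\log m)$ observations from its predecessor. Third, we show that without this overlap the best error of a rule that treats the blocks symmetrically has exact order $m^{-1/2}$, provided the score does not split across blocks.

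## 1 Introduction

Posterior sampling in a hidden Markov model (HMM) usually traverses the whole series at every iteration, which is costly when the series is long. Divide-and-conquer methods replace this computation with many short ones. We study how short the pieces can be, and how accurately the true posterior can be recovered when each piece reports only once.

Let $Y_1,\ldots,Y_n$ be the observations, with $n=Km$. The method of Wang and Srivastava [1] proceeds as follows.

1. Cut the series into consecutive blocks $Y_{[1]},\ldots,Y_{[K]}$ of length $m$.
2. On block $j$, sample from the density proportional to $\pi(\theta)\,p_\theta(Y_{[j]}\mid Y_{[j-1]})^K$, where $\pi$ is the prior density.
3. Move the draws to a common centre $\tilde\theta$ and covariance $\tilde\Sigma$, and pool them.

Their Theorems 3.1 and 3.2 assume $K=o(\rho_0^{-m})$ for a mixing coefficient $\rho_0<1$. They state that the subset and pooled distributions are asymptotically normal. They also bound the 1-Wasserstein distance to the true posterior by $|\tilde\theta-\hat\theta|+o_P(n^{-1/2})$, where $\hat\theta$ is the full-data maximum likelihood estimator. Ou, Sen and Dunson [2] omit the conditioning in step 2 and use a Wasserstein barycentre. For scalar linear functionals they obtain error $o_P(n^{-1/2})$ when $K=O(m)$ and the block maximum likelihood estimator is exactly unbiased. We quote both papers from their 2021 arXiv versions.

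Bias is also the obstacle for independent data [3]. Averaged estimators attain the full-data rate for $K=O(m)$, and a bias correction extends this to $K=O(m^2)$ [4]. Additional rounds of communication permit larger $K$ [5]. Polynomial summaries of local log-likelihoods are used in [6, 7], but a fixed degree leaves an error that accumulates over the subsets. The randomized one-round estimator of [8] needs little smoothness. It sends $O(\log n)$ bits per subset and has error $K^{-1/\max(d,2)}m^{-1/2}$ in dimension $d$, up to logarithmic factors.

For HMMs, the effect of conditioning on a limited past is known to decay geometrically [9, 10, 11], also for higher derivatives of the likelihood [12, 13]. Summing such bounds over $K$ boundaries calls for an overlap of order $\log K$. We instead use the fact, familiar from composite likelihood [14], that conditional scores have mean zero. The boundary errors then add up on the scale $\sqrt K$, and the required overlap does not depend on $K$.

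Our first contribution removes the restriction on $K$ from both theorems of [1]. We also drop their condition on the subset covariances and their Assumption $(A_8)$. The latter matters because, as Section 3.1 shows, it forces the observations to be independent.

Our second and main contribution is a one-round combined posterior $\Pi^\dagger$. If each block is conditioned on the preceding $b$ observations, then for any fixed $k\ge2$ and sufficiently smooth models,

$$
E_0\|\Pi^\dagger-\Pi_n\|_{\rm TV}\le C\{m^{-(k-1)/2}+\rho^b m^{-1/2}\}\qquad\text{for all }K,
$$

where $\Pi_n$ is the true posterior and $\rho<1$. To our knowledge, no earlier one-round method for HMMs was known to recover the posterior whenever $m\to\infty$.

Each block sends a Taylor polynomial and one extra number, which makes its summary unbiased for the entire block log-likelihood. The construction draws on Taylor control variates [15], removal of bias by randomization [16], sampling from a Bessel potential representation [17], and unbiased rounding [18]. The closest use of randomized messages that we know is [8].

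Our third contribution is a lower bound. Without overlap, no symmetric rule can improve on $m^{-1/2}$ unless the score nearly splits across blocks. Together with the upper bound, this quantifies what the filtering step of [1] gains.

## 2 Divide-and-Conquer Bayesian Inference in HMMs

### 2.1 Setup and Background

Let $\{(X_t,Y_t):t\in\mathbb Z\}$ be a stationary HMM. The hidden chain takes values in a Polish space $\mathcal X$ with a reference probability measure $\lambda$, taken to be uniform when $\mathcal X$ is finite. Its transition and stationary densities are $q_\theta$ and $r_\theta$, and the emission density is $g_\theta(y\mid x)$. With $Y_a^b=(Y_a,\ldots,Y_b)$, the log-likelihood is

$$
\ell_n(\theta)=\log p_\theta(Y_1^n)=\log\int r_\theta(x_1)\prod_{t=2}^n q_\theta(x_{t-1},x_t)\prod_{t=1}^n g_\theta(Y_t\mid x_t)\,d\lambda^{\otimes n}. \tag{2.1}
$$

The prior density $\pi$ is supported on a compact set $\Theta\subset\mathbb R^d$, and the model is defined on an open set $U\supset\Theta$. For a function $F$ on $\Theta$, let $\Pi[F]$ be the distribution with density proportional to $\pi e^F$. The true posterior is $\Pi_n=\Pi[\ell_n]$, and $\hat\theta$ maximizes $\ell_n$ over $\Theta$.

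### 2.2 Partitioning Scheme

Put $Y_{[j]}=Y_{(j-1)m+1}^{jm}$ and fix an overlap $b\in\{0,\ldots,m\}$. Define

$$
w_1(\theta)=\log p_\theta(Y_{[1]}),\qquad w_j(\theta)=\log p_\theta\big(Y_{[j]}\mid Y_{(j-1)m-b+1}^{(j-1)m}\big)\quad(j\ge2),\qquad w=\sum_{j=1}^K w_j .
$$

The choice $b=m$ is that of [1], and $b=0$ is that of [2].

### 2.3 Subset Sampling Scheme

The $j$th subset posterior is $\Pi_{(j)}=\Pi[Kw_j]$. Let $\mu_j$ and $\Sigma_j$ be its mean and covariance, and let $\hat\theta_j$ maximize $w_j$ over $\Theta$.

To define the messages, fix an integer $k\ge2$ and an even integer $s\ge\max(k+1,d+3)$, and put

$$
\tau=m^{-(k-1)/2}.
$$

Let $\chi$ be a smooth function with compact support in $U$ that equals one near $\Theta$. Let $z_1,\ldots,z_K$ be independent with density $\nu(z)\propto(1+|z|^2)^{-(d+1)/2}$. They are generated in advance, independently of the data, and are known to the combining machine. Subset $j$ performs three operations.

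1. Draw once from $\Pi_{(j)}$. Move the draw to the nearest point $\theta_j^*$ of a fixed $m^{-1/2}$-net in $\Theta$ with $O(m^{d/2})$ points. Write $\theta_j(u)=\theta_j^*+u/\sqrt m$.
2. Compute the Taylor polynomial of degree $k$ at $u=0$ of $w_j\{\theta_j(u)\}-w_j(\theta_j^*)$. Round its coefficients to the nearest multiples of $\tau$, and call the result $T_j$.
3. Define the remainder
$$
R_j(u)=\chi\{\theta_j(u)\}\,\big[w_j\{\theta_j(u)\}-w_j(\theta_j^*)-T_j(u)\big],
$$
extended by zero to $\mathbb R^d$. With $\triangle$ the Laplacian, evaluate $\{(1-\triangle)^{s/2}R_j\}(z_j)/\nu(z_j)$. Round this number at random, without bias, to an adjacent multiple of $\tau$, and call the result $\xi_j$.

Given the data, the subsets make their random choices independently. The message is $(\theta_j^*,T_j,\xi_j)$. It involves derivatives of $w_j$ at only two points. For finite $\mathcal X$ these cost $O(m)$ operations, by differentiating the forward recursion.

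### 2.4 Combination Scheme

Let $\psi$ be the Bessel kernel

$$
\psi(u)=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}\,\phi_{2t}(u)\,dt, \tag{2.2}
$$

where $\phi_{2t}$ is the $N(0,2tI_d)$ density. With $u_j=\sqrt m(\theta-\theta_j^*)$, the combining machine forms

$$
G(\theta)=\sum_{j=1}^K\{T_j(u_j)+\xi_j\,\psi(u_j-z_j)\}. \tag{2.3}
$$

Put $\bar\theta=K^{-1}\sum_j\theta_j^*$, $l=k+d+2$ and $\gamma=1/(4l)$. The *corrected block filtered posterior* $\Pi^\dagger$ is $\Pi[G]$ conditioned on

$$
\mathcal B=\{\theta\in\Theta:|\theta-\bar\theta|\le m^{\gamma-1/2}\}.
$$

Its construction makes no further use of the data.

We also study the scheme COMB$(\tilde\theta,\tilde\Sigma)$ of [1], in the version that standardizes by subset posterior means. Its output $\tilde\Pi$, the block filtered posterior, is the law of

$$
\tilde\theta+\tilde\Sigma^{1/2}\Sigma_j^{-1/2}(\theta-\mu_j),
$$

where $j$ is uniform on $\{1,\ldots,K\}$ and $\theta\sim\Pi_{(j)}$.

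## 3 Theoretical Properties

### 3.1 Setup

Let $P_0$ and $E_0$ refer to the true parameter $\theta_0$ together with the randomization above. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or array. We measure error by the metric

$$
\mathsf d(P,P')=\min\{1,\ \|P-P'\|_{\rm TV}+\sqrt n\,W_1(P,P')\}.
$$

Our rates hold under four assumptions.

- **$(B_1)$ (Mixing.)** For some $\epsilon\in(0,1)$, we have $\epsilon\le q_\theta(x,x')\le1/\epsilon$ for all $x,x'$ and $\theta\in U$.
- **$(B_2)$ (Smoothness.)** The set where $g_\theta(y\mid x)>0$ does not depend on $\theta$. The functions $\log r_\theta$, $\log q_\theta$ and, on this set, $\log g_\theta$ have $s+1$ continuous derivatives on $U$. The derivatives of orders $1,\ldots,s+1$ of the first two are uniformly bounded. Those of $\log g_\theta(y\mid x)$ are bounded by a function $M(y)\ge1$ with $E_0M(Y_1)^p<\infty$ for every $p$.
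- **$(B_3)$ (Identifiability.)** The sets $\Theta$ and $U$ are bounded and convex, and $\theta_0$ is interior to $\Theta$. The function $L(\theta)=\lim_N N^{-1}E_0\{\ell_N(\theta)-\ell_N(\theta_0)\}$ has its unique maximum over $\Theta$ at $\theta_0$. The matrix $I_0=-\nabla^2L(\theta_0)$ is positive definite.
- **$(B_4)$ (Prior.)** The density $\pi$ is positive and Lipschitz on $\Theta$.

Existence and smoothness of $L$ follow from $(B_1)$–$(B_2)$; see Lemma A.3. For finite $\mathcal X$, $(B_1)$ is the positivity of the transition matrix imposed in [1].

These assumptions ask for more smoothness and more moments than [1]. We therefore also prove the statements without rates under the following condition, which is implied by $(A_1)$–$(A_7)$ of [1].

- **$(A)$** The point $\theta_0$ is interior to $\Theta$, and $\pi$ is positive and continuous. In probability, $N^{-1}\{\ell_N-\ell_N(\theta_0)\}$ converges uniformly on $\Theta$ to a continuous $L$ with unique maximum at $\theta_0$, and $-N^{-1}\nabla^2\ell_N(\theta_0)$ converges to a positive definite $I_0$. With probability tending to one, $N^{-1}|\nabla^3\ell_N|$ is bounded by a constant on a fixed ball around $\theta_0$.

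We do not use $(A_8)$ of [1]. Its part (ii) bounds the ratios of emission densities, which excludes Gaussian emissions. Its part (iii) implies that

$$
v_m=E_0\big\|P_0(X_1\in\cdot\mid Y_{1-m}^0)-P_0(X_1\in\cdot)\big\|_{\rm TV}\to0 .
$$

By Jensen's inequality $v_m$ is nondecreasing, so it vanishes identically. Then $X_1$, and hence $Y_1$, is independent of the past observations.

From now on, $\sigma=1-\epsilon^2$ and $\rho=\sigma^{1/(s+2)}$. Constants $c,C>0$ may depend on the model, $\theta_0$, $\pi$, $k$, $s$ and $\chi$, but never on $m$, $K$, $b$ or $j$. Bounds are asserted for all $m\ge2$, $K\ge1$ and $0\le b\le m$ unless stated otherwise.

The cost of truncating the filter does not grow with the number of blocks.

**Proposition 3.1.** *Under $(B_1)$–$(B_4)$,* $\;E_0\,\mathsf d(\Pi[w],\Pi_n)\le C\rho^b m^{-1/2}$.

### 3.2 Main Results

We begin with the subset posteriors.

**Theorem 3.1.** *Let $e_{m,K}=\max_{j\le K}E_0\,\mathsf d\big(\Pi_{(j)},N\{\hat\theta_j,(nI_0)^{-1}\}\big)$.*

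*(i) Under $(B_1)$–$(B_4)$, $e_{m,K}\le Cm^{-1/2}$.*

*(ii) Under $(A)$ with $b=m$, $\sup_K e_{m,K}\to0$ as $m\to\infty$.*

Thus the condition $K=o(\rho_0^{-m})$ is unnecessary. For $K=1$ the limit is the Bernstein–von Mises theorem of [19]. For $b=0$, limits without a rate appear in [2, 3]. Our centre $\hat\theta_j$ maximizes the conditional likelihood, whereas [1] uses the maximizer of the marginal block likelihood. Section 4.2 shows that this change is necessary.

The next theorem is our main result.

**Theorem 3.2.** *Assume $(B_1)$–$(B_4)$.*

*(i) Each message can be encoded in at most $C\log m$ bits on average, and*

$$
E_0\,\mathsf d(\Pi^\dagger,\Pi_n)\le C\{m^{-(k-1)/2}+\rho^bm^{-1/2}\}. \tag{3.1}
$$

*(ii) If $\tilde\theta$ and $\tilde\Sigma$ are the mean and covariance of $\Pi^\dagger$, then the block filtered posterior satisfies*

$$
E_0\,\mathsf d(\tilde\Pi,\Pi_n)\le C\{m^{-(k-1)/2}+\rho^bm^{-1/2}+n^{-1/2}\}.
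$$

*(iii) Let $m\to\infty$, let $K=K_m$ be arbitrary, and let $(\tilde\theta,\tilde\Sigma)$ be any statistics with $\tilde\Sigma$ positive definite and $n\tilde\Sigma\to I_0^{-1}$ in probability. Then*

$$
\|\tilde\Pi-N\{\tilde\theta,(nI_0)^{-1}\}\|_{\rm TV}=o_P(1),\qquad \sqrt n\,W_1(\tilde\Pi,\Pi_n)=\sqrt n\,|\tilde\theta-\hat\theta|+o_P(1).
$$

*Part (iii) also holds under $(A)$ alone when $b=m$.*

Part (iii) extends the Wasserstein bound of [1] to every $K$ and makes it an equality. A centre within $o_P(n^{-1/2})$ of $\hat\theta$ is therefore necessary for an error of order $o_P(n^{-1/2})$. Part (ii) supplies such a centre in one round.

Part (i) applies however slowly $m$ grows, for instance when $m\asymp\log\log n$. The first term of (3.1) dominates once $b\ge(k-2)\log m/\{2\log(1/\rho)\}$. If $m$ is a fixed positive power of $n$ and $(B_2)$ holds for every $s$, a suitable $k$ then makes the error smaller than any given power of $1/n$.

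We now show what is lost without overlap. Call a possibly randomized approximation $\hat\Pi$ *symmetric* if its conditional law given the data is unchanged when the blocks are permuted. With $b=0$, this class contains $\Pi^\dagger$, the barycentre of [2], and every rule that treats the subset posteriors alike. No limit is placed on communication.

Let $A,A'$ be independent copies of $Y_1^m$, let $(A,A')$ be their concatenation, and define

$$
\kappa_m=\inf_{f_1,f_2}E_0\big|\nabla\log p_{\theta_0}(A,A')-f_1(A)-f_2(A')\big|^2 .
$$

This measures how far the score is from splitting across a boundary.

**Theorem 3.3.** *Assume $(B_1)$–$(B_4)$ and $\liminf_m\kappa_m>0$. There is an $m_0$ such that, for all $m\ge m_0$ and $K\ge4$,*

$$
c\,m^{-1/2}\le\inf_{\hat\Pi\ \mathrm{symmetric}}E_0\|\hat\Pi-\Pi_n\|_{\rm TV}\le C\,m^{-1/2}.
$$

*The upper bound is attained by $\Pi^\dagger$ with $b=0$.*

For $k\ge3$, short messages from slightly overlapping blocks thus have a smaller order of error than any symmetric use of the complete disjoint blocks.

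## 4 Examples

### 4.1 Gaussian Emissions

Consider the stationary finite-state model with $N(\mu_x,\sigma_x^2)$ emissions, as in the experiments of [1]. Suppose that on $U$ the transition probabilities and variances are bounded away from zero. The stationary distribution is a smooth function of the transition matrix. Hence $(B_1)$ and $(B_2)$ hold for every $s$, with $M(y)=C(1+y^2)$. Under $(B_3)$–$(B_4)$, Theorem 3.2 applies with every $k$.

### 4.2 A Binary Model

Let $X_t,Y_t\in\{-1,1\}$, with transition probabilities $(1+\theta xx')/2$ and emission probabilities $(2+xy)/4$. Take the uniform prior on $\Theta=[-1/4,1/4]$, and $U=(-1/2,1/2)$.

**Proposition 4.1.** *(i) If $|\theta_0|\le1/20$, then $(B_1)$–$(B_4)$ hold and $\kappa_m\ge1/400$ for every $m$.*

*(ii) Let $\theta_0=0$, $b=m\to\infty$ and $K\ge2$, and let $\check\theta_2$ maximize $p_\theta(Y_{[2]})$. Then $\|\Pi_{(2)}-N\{\check\theta_2,(nI_0)^{-1}\}\|_{\rm TV}\to0$ in probability if and only if $K=o(m)$.*

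## 5 Discussion

In a correctly specified HMM, one round of short messages recovers the posterior with an error controlled by the block length and overlap alone. Our rates rely on $(B_1)$, which covers positive finite chains and many compact state spaces but excludes Gaussian autoregressive states. Correct specification is used to centre the boundary scores. The constants depend on $d$ and $k$, one evaluation of $G$ costs $O(K)$ operations, and we have not studied numerical performance. We do not claim that the exponent $(k-1)/2$ is optimal for a given message length.

## A Technical Lemmas and Proof of Proposition 3.1

### A.1 Preliminaries

Write $\|\cdot\|_p$ for the $L^p(P_0)$ norm, where $p\ge2$ is arbitrary, and $\sup$ for the supremum over $U$. We use three classical inequalities. The first two hold because $U$ is bounded and convex [20].

- *Interpolation.* For $1\le i\le s$,
$$\sup|\nabla^if|\le C(\sup|f|)^{1-i/(s+1)}\Big(\max_{0\le i'\le s+1}\sup|\nabla^{i'}f|\Big)^{i/(s+1)}.$$
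- *Sobolev.* For $p>d$, $\ \sup|f|^p\le C_p\int_U(|f|^p+|\nabla f|^p)$.
- *Burkholder.* Martingale differences $V_1,\ldots,V_N$ satisfy $\|\sum_tV_t\|_p\le C_p\sqrt N\max_t\|V_t\|_p$.

For a signed measure $P$ on $\mathbb R^d$, put $\|P\|_*=\int(1+|h|^2)\,d|P|(h)$. This norm controls total variation, $W_1$, and differences of first and second moments. In this norm, normal laws are locally Lipschitz in their mean and positive definite covariance.

Define

$$
\delta_{t,0}=\log p_\theta(Y_t),\qquad \delta_{t,a}=\log p_\theta(Y_t\mid Y_{t-a}^{t-1})-\log p_\theta(Y_t\mid Y_{t-a+1}^{t-1})\quad(a\ge1).
$$

Put $\omega_a=(a+1)^s\sigma^{a/(s+1)}$, so that $\sum_{a\ge b}(a+1)^2\omega_a\le C\rho^b$.

### A.2 Technical Lemmas

Lemmas A.1–A.3 assume $(B_1)$–$(B_3)$. The first is a form of the forgetting bounds in [11, 12, 13], for which we include a short proof.

**Lemma A.1.** *(i) For $a\ge1$, $\sup|\delta_{t,a}|\le C\sigma^a$ almost surely.*

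*(ii) For $a\ge0$ and $1\le i\le s$, $\|\sup|\nabla^i\delta_{t,a}|\|_p\le C_p\omega_a$.*

*(iii) For $a\ge0$, $E_0\nabla\delta_{t,a}(\theta_0)=0$.*

*Proof.* (i) Given $Y_{t-a+1}^{t-1}$, the sequence $X_{t-a},\ldots,X_{t-1}$ is Markov. Each of its transition densities has the form

$$
\frac{q_\theta(x,x')\beta(x')}{\int q_\theta(x,\cdot)\beta\,d\lambda}\ \ge\ \epsilon^2\frac{\beta(x')}{\int\beta\,d\lambda}
$$

for some $\beta\ge0$, and so contracts total variation by the factor $\sigma$. Conditioning also on $Y_{t-a}$ changes only the initial law. The two conditional laws of $X_{t-1}$ are therefore within $\sigma^{a-1}$.

Put $\bar g=\int g_\theta(Y_t\mid x)\lambda(dx)$. By $(B_2)$, almost surely $0<\bar g<\infty$ for all $\theta$. Since $p_\theta(Y_t\mid X_{t-1}=x)\in[\epsilon\bar g,\bar g/\epsilon]$, we obtain $|\delta_{t,a}|\le\epsilon^{-2}\sigma^{a-1}$.

(ii) Let $\bar M=\sum_{t'=t-a}^tM(Y_{t'})$, and consider (2.1) for any window within $[t-a,t]$. For $1\le i\le s+1$, the $i$th derivative of the integrand is at most $C\bar M^i$ times the integrand. Differentiation under the integral is valid, because the integrand at $\theta$ is at most $e^{C\bar M}$ times its value at $\theta_0$. Thus $|\nabla^ip_\theta|\le C\bar M^ip_\theta$, and hence $|\nabla^i\log p_\theta|\le C\bar M^i$.

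This settles $a=0$. For $a\ge1$, interpolation with (i) gives $\sup|\nabla^i\delta_{t,a}|\le C\sigma^{a/(s+1)}\bar M^s$. Finally, $\|\bar M^s\|_p\le C_p(a+1)^s$.

(iii) By Jensen's inequality, $E_0\log\{p_\theta(Y_t\mid Y_{t-a}^{t-1})/p_{\theta_0}(Y_t\mid Y_{t-a}^{t-1})\}$ is maximal at $\theta_0$. By (ii) it can be differentiated under the expectation. $\square$

**Lemma A.2.** *Let $V_t=\varphi(Y_{t-a}^t)$ have mean zero. For every finite $T\subset\mathbb Z$,*

$$
\Big\|\sum_{t\in T}V_t\Big\|_p\le C_p(a+1)|T|^{1/2}\|V_0\|_p .
$$

*Proof.* At $\theta_0$ we have $q(x,x')\ge\epsilon^2r(x')$. The transition kernel therefore splits as

$$
Q(x,\cdot)=(1-\sigma)\,r+\sigma\tilde Q(x,\cdot), \tag{A.1}
$$

where $\tilde Q$ is a Markov kernel preserving $r$. Hence $Q$ contracts centred functions in $L^p(r)$ by the factor $\sigma$.

Let $\mathcal F_t$ be generated by the states and observations up to time $t$. Then $\|E_0(V_t\mid\mathcal F_{t-i})\|_p\le\sigma^{(i-a)_+}\|V_0\|_p$, and

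$$
V_t=\sum_{i\ge0}\{E_0(V_t\mid\mathcal F_{t-i})-E_0(V_t\mid\mathcal F_{t-i-1})\}.
$$

For fixed $i$ the summands are martingale differences in $t$. Apply Burkholder's inequality and sum over $i$. $\square$

**Lemma A.3.** *The function $L$ exists and has $s$ bounded continuous derivatives. Write $e(f)=\max_{1\le i\le3}\sup|\nabla^i(f-L)|$.*

*(i) If $(F,N)$ is $(w_j,m)$ or $(\ell_n,n)$, then*

$$
\|\sup|\nabla^iF|\|_p\le C_pN\quad(1\le i\le s),\qquad \|e(F/N)\|_p\le C_pN^{-1/2}.
$$

*(ii) The difference $D_0=w-\ell_n$ satisfies*

$$
\sup|D_0|\le CK\sigma^b,\qquad \|\nabla D_0(\theta_0)\|_2\le C\sqrt K\rho^b,\qquad \|\sup|\nabla^iD_0|\|_p\le C_pK\rho^b\quad(i=1,2).
$$

*Proof.* Let $a(t)$ be the number of earlier observations on which $Y_t$ is conditioned in $w$. Then $w_j=\sum_{a\ge0}\sum_{t\in S_a}\delta_{t,a}$, where $S_a$ consists of the times in block $j$ with $a(t)\ge a$. We have $m-a\le|S_a|\le m$.

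Taking $j=1$ and $m\to\infty$ shows that $L=\sum_aE_0\{\delta_{0,a}-\delta_{0,a}(\theta_0)\}$. By Lemma A.1 this series converges uniformly, together with its first $s$ derivatives.

The first bound in (i) follows by summing Lemma A.1(ii). For fixed $\theta$ and $1\le i\le4$, Lemmas A.1 and A.2 give

$$
\|\nabla^iw_j(\theta)-m\nabla^iL(\theta)\|_p\le C_p\sum_a\{(a+1)\sqrt m+a\}\,\omega_a\le C_p\sqrt m .
$$

The Sobolev inequality now gives the second bound. The function $\ell_n$ is the case of a single block of length $n$.

For (ii), write $D_0=-\sum_{a>b}\sum_{t\in S_a'}\delta_{t,a}$, where $S_a'=\{t\le n:a(t)<a\le t-1\}$ has at most $K(a-b)$ elements. The first and third bounds follow from Lemma A.1(i) and (ii). The gradients at $\theta_0$ are centred by Lemma A.1(iii), so Lemma A.2 yields

$$
\|\nabla D_0(\theta_0)\|_2\le C\sum_{a>b}(a+1)\sqrt{Ka}\,\omega_a\le C\sqrt K\rho^b. \qquad\square
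$$

The next two lemmas are deterministic. Fix a ball in $\Theta$ centred at $\theta_0$ and a constant $C_3$. Call $f$ *regular* if $|\nabla^3f|\le C_3$ on this ball and

$$
|\nabla^2f(\theta_0)+I_0|\le e_0,\qquad \sup_\Theta|f-f(\theta_0)-L|\le e_0 .
$$

The small constant $e_0$ is chosen in the next proof.

**Lemma A.4.** *A regular $f$ has a unique maximizer $\theta_f$, and $|\theta_f-\theta_0|\le C|\nabla f(\theta_0)|$. The eigenvalues of $J_f=-\nabla^2f(\theta_f)$ lie in $[c,C]$.*

*Let $P_f$ be the law of $h=\sqrt n(\theta-\theta_f)$ under $\Pi[nf]$. Its density is at most $Ce^{-c_0|h|^2}$ for a constant $c_0>0$, and is at least $c$ on $\{|h|\le c\}$. Moreover,*

$$
\|P_f-N(0,J_f^{-1})\|_*\le Cn^{-1/2}.
$$

*If $\pi$ is only positive and continuous, the last bound becomes $o(1)$, uniformly in regular $f$.*

*Proof.* Let $\lambda_0$ be the least eigenvalue of $I_0$. Choose a radius $\delta$ smaller than that of the fixed ball, with $C_3\delta\le\lambda_0/4$. Choose $e_0\le\lambda_0/4$ so that $L\le-2e_0$ at points of $\Theta$ with $|\theta-\theta_0|\ge\delta/2$.

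At these points $f\le f(\theta_0)-e_0$. On $|\theta-\theta_0|\le\delta$ we have $-\nabla^2f\succeq(\lambda_0/2)I_d$. The claims about $\theta_f$ and $J_f$ follow. Since $\Theta$ is bounded, we also get $f(\theta)-f(\theta_f)\le-c_0|\theta-\theta_f|^2$ on $\Theta$.

Put $x=n\{f(\theta)-f(\theta_f)\}$ and $y=-h^{\rm T}J_fh/2$. Both are at most $-c_0|h|^2$. For $|h|\le\delta\sqrt n/2$, Taylor's theorem gives $x\ge-C|h|^2$, which implies the two density bounds. On the same set,

$$
|\pi(\theta)e^x-\pi(\theta_f)e^y|\le C\big\{n^{-1/2}|h|^3+|\pi(\theta)-\pi(\theta_f)|\big\}e^{-c_0|h|^2}.
$$

Integrate this against $1+|h|^2$. The complementary set contributes at most $Ce^{-cn}$, and normalization gives the last claim. For continuous $\pi$, use uniform continuity and dominated convergence. $\square$

Under $(B_1)$–$(B_4)$, take $C_3=1+\sup|\nabla^3L|$. Then $f$ is regular whenever $e(f)$ is below a fixed constant. Since $\nabla L(\theta_0)=0$ and $\Theta$ is bounded, Lemmas A.3 and A.4 give, for $(F,N)$ as in Lemma A.3 and every $p$,

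$$
P_0(F/N\text{ is not regular})\le C_pN^{-p},\qquad \big\|\arg\max_\Theta F-\theta_0\big\|_p\le C_pN^{-1/2}. \tag{A.2}
$$

**Lemma A.5.** *Let $f$ be regular and $h=\sqrt n(\theta-\theta_f)$. Let $\mathcal C\subset\Theta$ be convex and contain all points of $\Theta$ with $|h|\le t_0$, where $0<t_0\le\infty$. Suppose that*

$$
|\nabla D(\theta_f)|\le\eta\sqrt n,\qquad |\nabla^2D(\theta)|\le n\min\{c_0,\eta(1+|h|)^l\}\quad(\theta\in\mathcal C).
$$

*Let $P'$ be the law of $h$ under $\Pi[nf+D]$ conditioned on $\mathcal C$. Then*

$$
\min(1,\|P'-P_f\|_*)\le C(\eta+e^{-c_0t_0^2/2}).
$$

*Proof.* We may assume $\eta\le1$ and $D(\theta_f)=0$. On $\mathcal C$, Taylor's theorem gives both $|D|\le|h|+c_0|h|^2/2$ and $|D|\le2\eta(1+|h|)^{l+2}$. The inequality $|e^D-1|\le|D|e^{|D|}$ and the density bound of Lemma A.4 imply

$$
x:=\int(1+|h|^2)\,|e^D1_{\mathcal C}-1|\,dP_f\le C(\eta+e^{-c_0t_0^2/2}).
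$$

The normalizing constant $\int_{\mathcal C}e^DdP_f$ is within $x$ of one. Hence $\|P'-P_f\|_*\le Cx$ if $x\le1/2$. If $x>1/2$, the claim is trivial. $\square$

### A.3 Proof of Proposition 3.1

Let $Z=\sqrt n|\hat\theta-\theta_0|$, whose moments are bounded by (A.2). Put

$$
\eta=n^{-1/2}|\nabla D_0(\theta_0)|+(1+Z)\,n^{-1}\sup|\nabla^2D_0| .
$$

Lemma A.3(ii) and the Cauchy–Schwarz inequality give $E_0\eta\le C\rho^bm^{-1/2}$.

Suppose that $\ell_n/n$ is regular. If $\eta\le c_0$, Lemma A.5 with $\mathcal C=\Theta$ gives $\mathsf d(\Pi[w],\Pi_n)\le C\eta$. If $\eta>c_0$, the same bound holds because $\mathsf d\le1$. By (A.2),

$$
E_0\,\mathsf d(\Pi[w],\Pi_n)\le C\rho^bm^{-1/2}+Cn^{-3}.
$$

This proves the claim when $n^{-2}\le\sigma^{b/2}$. Otherwise, use $\|\Pi[w]-\Pi_n\|_{\rm TV}\le2\sup|D_0|$ and the boundedness of $\Theta$ to obtain

$$
\mathsf d(\Pi[w],\Pi_n)\le Cn^{3/2}\sigma^b\le Cn^{-1/2}\sigma^{b/2}\le C\rho^bm^{-1/2}. \qquad\square
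$$

## B Proof of Theorem 3.1

Put $f=w_j/m$, so that $\Pi_{(j)}=\Pi[nf]$. Whether $f$ is regular does not depend on $K$. When it is regular, Lemma A.4 gives

$$
\mathsf d\big(\Pi_{(j)},N\{\hat\theta_j,(nI_0)^{-1}\}\big)\le C\big\{n^{-1/2}+|\nabla^2f(\theta_0)+I_0|+|\hat\theta_j-\theta_0|\big\}. \tag{B.1}
$$

Part (i) follows from Lemma A.3(i) and (A.2).

For (ii), note that $w_1=\ell_m$ and $w_2=\ell_{2m}-\ell_m$. By stationarity, every $w_j$ with $j\ge2$ has the law of $w_2$. Apply $(A)$ with $N=m$ and $N=2m$. It follows that $f-f(\theta_0)\to L$ uniformly and $\nabla^2f(\theta_0)\to-I_0$, both in probability. The third derivative of $f$ is also bounded by a constant near $\theta_0$ with probability tending to one.

Thus $f$ is regular with probability tending to one, and $\hat\theta_j\to\theta_0$ in probability. Now use (B.1) with $n^{-1/2}$ replaced by the $o(1)$ of Lemma A.4. This term is uniform in $K$ because $n\ge m$. $\square$

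## C Proof of Theorem 3.2

### C.1 Proof of Part (i)

*Step 1: Bound the kernel.* For $i\le2$, we have $|\nabla^i\phi_{2t}(u)|\le Ct^{-(d+i)/2}e^{-|u|^2/(8t)}$. Also $t/2+|u|^2/(8t)\ge|u|/2$, and $s>d+2$. Hence (2.2) defines a twice continuously differentiable function with

$$
|\nabla^i\psi(u)|\le Ce^{-|u|/2}\qquad(0\le i\le2). \tag{C.1}
$$

Its Fourier transform at $x$ is $(1+|x|^2)^{-s/2}$. Every compactly supported $R\in C^s(\mathbb R^d)$ therefore satisfies

$$
R(u)=\int\psi(u-z)\,\{(1-\triangle)^{s/2}R\}(z)\,dz. \tag{C.2}
$$

*Step 2: Bound the messages.* By (A.2) and the density bound of Lemma A.4,

$$
\|\theta_j^*-\theta_0\|_p\le C_pm^{-1/2},\qquad \|\bar\theta-\theta_0\|_p\le C_pm^{-1/2}. \tag{C.3}
$$

Let $H_j=1+m^{-1}\max_{1\le i\le s}\sup|\nabla^iw_j|$, so that $\|H_j\|_p\le C_p$. For $k+1\le i\le s$, the $i$th derivative of $u\mapsto w_j\{\theta_j(u)\}$ is at most $m^{1-i/2}H_j\le\tau H_j$. Rounding changes each Taylor coefficient by at most $\tau$. The derivatives of $\chi\{\theta_j(u)\}$ are bounded uniformly in $m$. Taylor's theorem and the product rule give

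$$
|\nabla^iR_j(u)|\le C\tau H_j(1+|u|)^{k+1}\quad(0\le i\le s),\qquad |\xi_j|\le C\tau H_j(1+|z_j|)^l. \tag{C.4}
$$

The net point takes $O(\log m)$ bits. After division by $\tau$, the rest of the message is a fixed number of integers, each at most $Cm^kH_j(1+|z_j|)^l$ in absolute value. An integer $N$ has a prefix code of length $O\{\log(2+|N|)\}$. Since $E_0\log H_j$ and $E_0\log(1+|z_j|)$ are bounded, the expected length is at most $C\log m$.

*Step 3: Bound the error of $G$.* Put $\mathcal E_j(u)=\xi_j\psi(u-z_j)-R_j(u)$. Near $\Theta$, the function $D_1=G-w$ equals $\sum_j\mathcal E_j(u_j)$ plus a constant.

Condition on the data and on $\theta_1^*,\ldots,\theta_K^*$. The functions $\mathcal E_j$ are then independent. By (C.2) and unbiased rounding, they and their gradients have mean zero at every $u$. By (C.1), (C.4) and $1+|z|\le(1+|u|)(1+|u-z|)$,

$$
|\nabla^i\mathcal E_j(u)|\le C\tau H_j(1+|u|)^l\qquad(i\le2).
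$$

Let $V_j=H_j(1+\sqrt m|\theta_j^*-\theta_0|)^l$ and $V=K^{-1}\sum_jV_j$. All their moments are bounded, by (C.3). Conditional independence gives

$$
E_0|\nabla D_1(\theta_0)|^2\le Cm\tau^2\sum_jE_0V_j^2\le Cn\tau^2, \tag{C.5}
$$

while direct summation gives

$$
|\nabla^2D_1(\theta)|\le Cn\tau V(1+\sqrt m|\theta-\theta_0|)^l\qquad(\theta\in\Theta). \tag{C.6}
$$

*Step 4: Localize.* Let $D=G-\ell_n=D_0+D_1$. Let $\Omega$ be the event on which:

- $\ell_n/n$ is regular;
- both $\hat\theta$ and $\bar\theta$ are within $m^{\gamma-1/2}/4$ of $\theta_0$;
- $|\nabla^2D|\le c_0n$ on $\mathcal B$.

Under the second condition, $\sqrt m|\theta-\theta_0|\le2m^\gamma$ on $\mathcal B$. Since $\tau m^{\gamma l}\le m^{-1/4}$, (C.6) then gives $|\nabla^2D_1|\le Cnm^{-1/4}V$ there. By Markov's inequality, (A.2), (C.3) and Lemma A.3(ii),

$$
P_0(\Omega^c)\le C_pm^{-p}+C\rho^b/m\qquad\text{for every }p.
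$$

*Step 5: Compare the posteriors.* Let $h=\sqrt n(\theta-\hat\theta)$ and $Z=\sqrt n|\hat\theta-\theta_0|$. On $\Omega$, the set $\mathcal B$ contains all points of $\Theta$ with $|h|\le m^\gamma/2$. Moreover, $\sqrt m|\theta-\theta_0|\le Z+|h|$.

Integrate the Hessian bounds along the segment from $\theta_0$ to $\hat\theta$. This shows that Lemma A.5 applies with $f=\ell_n/n$, $\mathcal C=\mathcal B$, $t_0=m^\gamma/2$ and

$$
\eta=n^{-1/2}|\nabla D(\theta_0)|+C(1+Z)^{l+1}\big(\tau V+n^{-1}\sup|\nabla^2D_0|\big).
$$

By (C.5), Lemma A.3(ii) and the Cauchy–Schwarz inequality, $E_0\eta\le C(\tau+\rho^bm^{-1/2})$. Let $P^\dagger$ and $P_n$ be the laws of $h$ under $\Pi^\dagger$ and $\Pi_n$. Taking $p$ large in Step 4 yields

$$
E_0\min(1,\|P^\dagger-P_n\|_*)\le C(\tau+\rho^bm^{-1/2}), \tag{C.7}
$$

which implies (3.1). $\square$

### C.2 Proof of Parts (ii) and (iii)

*Step 1: Control the standardized draws.* Let $\Lambda_j$ be the law of $\Sigma_j^{-1/2}(\theta-\mu_j)$ under $\Pi_{(j)}$, and put

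$$
\Xi=\frac1K\sum_{j=1}^K\big[\|\Lambda_j-N(0,I_d)\|_{\rm TV}+W_1\{\Lambda_j,N(0,I_d)\}\big].
$$

If $w_j/m$ is regular, Lemma A.4 controls the rescaled law of $\Pi_{(j)}$ together with its mean and covariance. The $j$th summand is then at most $Cn^{-1/2}$. In every case the summand is at most $1+2\sqrt d$, because $\Lambda_j$ has second moment exactly $d$. Thus $E_0\Xi\le C_p(n^{-1/2}+m^{-p})$. Under $(A)$ with $b=m$, the same argument and Appendix B give $E_0\Xi\to0$.

Total variation and $W_1$ are convex under mixing, so

$$
\mathsf d\{\tilde\Pi,N(\tilde\theta,\tilde\Sigma)\}\le\{1+|(n\tilde\Sigma)^{1/2}|\}\,\Xi. \tag{C.8}
$$

*Step 2: Prove (ii).* Suppose that $f=\ell_n/n$ is regular and that $x=\|P^\dagger-P_n\|_*+n^{-1/2}$ is below a small constant. By Lemma A.4, both $\sqrt n|\tilde\theta-\hat\theta|$ and $|n\tilde\Sigma-J_f^{-1}|$ are at most $Cx$. Hence $\mathsf d\{N(\tilde\theta,\tilde\Sigma),\Pi_n\}\le Cx$, and (C.8) gives

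$$
\mathsf d(\tilde\Pi,\Pi_n)\le C\{\Xi+\min(1,x)\}.
$$

This bound is trivial for larger $x$. Take expectations and use (A.2) and (C.7).

*Step 3: Prove (iii).* By (C.8) and $n\tilde\Sigma\to I_0^{-1}$, we have $\mathsf d[\tilde\Pi,N\{\tilde\theta,(nI_0)^{-1}\}]=o_P(1)$. Theorem 3.1 for a single block of length $n$ gives $\mathsf d[\Pi_n,N\{\hat\theta,(nI_0)^{-1}\}]=o_P(1)$. The two normal laws are translates, so their $W_1$ distance equals $|\tilde\theta-\hat\theta|$. The triangle inequality completes the proof. $\square$

## D Proof of Theorem 3.3

The upper bound is (3.1) with $b=0$. For the lower bound, we rearrange the blocks in a way that preserves the law of the data but moves the posterior. Throughout this proof, $w$ is defined with $b=m$.

*Step 1: Isolate the boundary terms.* For two blocks, define

$$
B(A,A')=\log p_\theta(A,A')-\log p_\theta(A)-\log p_\theta(A').
$$

Then

$$
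w=\sum_j\log p_\theta(Y_{[j]})+\sum_{j\ge2}B(Y_{[j-1]},Y_{[j]}).
$$

For adjacent blocks, Lemma A.3(ii) with two blocks and no overlap gives $\|\sup|\nabla^iB|\|_p\le C_p$ for $i=1,2$. The same holds for independent blocks, because (A.1) implies $p_{\theta_0}(A)p_{\theta_0}(A')\le\epsilon^{-2}p_{\theta_0}(A,A')$.

*Step 2: Construct the rearrangement.* Form $\lfloor K/4\rfloor$ disjoint groups of four consecutive blocks. In a group $(A_1,A_2,A_3,A_4)$, generate the transitions into $A_2$, $A_3$ and $A_4$ by the mixture (A.1), using independent coins. Put $O_i=1$ if all three transitions in group $i$ use the component $r$, and $O_i=0$ otherwise. Thus $P_0(O_i=1)=\epsilon^6$.

Let $\zeta_i$ be independent uniform signs. Exchange $A_2$ and $A_3$ in group $i$ when $O_i=\zeta_i=1$, and call the resulting series $Y'$. Given all coins and signs, the two exchanged blocks are independent, identically distributed, and independent of the other blocks. Hence $Y'$ has the same law as $Y$.

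Let $w'$ be computed from $Y'$. A symmetric rule has the same conditional law for both series, so

$$
2E_0\|\hat\Pi-\Pi[w]\|_{\rm TV}\ge E_0\|\Pi[w]-\Pi[w']\|_{\rm TV}. \tag{D.1}
$$

*Step 3: Show that the score moves by order $\sqrt K$.* We have $D:=w'-w=\sum_i\frac12(1+\zeta_i)O_iF_i$, where, in terms of the blocks of group $i$,

$$
F_i=B(A_1,A_3)+B(A_3,A_2)+B(A_2,A_4)-B(A_1,A_2)-B(A_2,A_3)-B(A_3,A_4).
$$

Given $O_i=1$, the four blocks are independent copies of $Y_1^m$. Conditioning further on $(A_1,A_2)$ turns $\nabla F_i(\theta_0)$ into $-\nabla\log p_{\theta_0}(A_1,A_2)$ plus a function of $A_1$ and a function of $A_2$. By Jensen's inequality,

$$
E_0\{|\nabla F_i(\theta_0)|^2\mid O_i=1\}\ge\kappa_m .
$$

For large $m$, the sum $S=\sum_i\zeta_iO_i\nabla F_i(\theta_0)$ therefore satisfies $E_0|S|^2\ge cK$. Averaging over the signs first also gives

$$
E_0|S|^4\le3E_0\Big\{\sum_iO_i|\nabla F_i(\theta_0)|^2\Big\}^2\le CK^2.
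$$

The Paley–Zygmund inequality yields $P_0(|S|\ge c\sqrt K)\ge c$.

Now $2\nabla D(\theta_0)=S_0+S$, where $S_0$ does not involve the signs, and $\max(|S_0+S|,|S_0-S|)\ge|S|$. By symmetry of the signs, there are $c_1,c_2>0$ with

$$
P_0\{|\nabla D(\theta_0)|\ge c_1\sqrt K\}\ge c_2. \tag{D.2}
$$

*Step 4: Show that the posterior moves by order $m^{-1/2}$.* The function $f=w/n$ is the average of the $w_j/m$, so $E_0e(f)\le Cm^{-1/2}$. Lemma A.3 gives $\|\nabla w(\theta_0)\|_2\le C\sqrt n$, and Step 1 gives $E_0\sup|\nabla^2D|\le CK$.

Take $C_1$ and $m$ large. With probability at least $c_2/2$, the event in (D.2) occurs, $f$ is regular, $\sqrt n|\theta_f-\theta_0|\le C_1$, and $\sup|\nabla^2D|\le C_1K$. On this event, $v=n^{-1/2}\nabla D(\theta_f)$ satisfies

$$
|v|\ge c_1m^{-1/2}-C_1^2/m .
$$

In the coordinate $h=\sqrt n(\theta-\theta_f)$, the log density ratio of $\Pi[w']$ to $\Pi[w]$ is $v_0+v^{\rm T}h$ for some $v_0$, up to an error of at most $C_1|h|^2/m$. By Lemma A.4, the density of $P_f$ is at least $c$ on $\{|h|\le c\}$.

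Of the two caps $\{|h|\le c,\ \pm v^{\rm T}h\ge c|v|/2\}$, choose the one whose sign agrees with that of $v_0$. Its volume is a fixed positive number. For large $m$, the log ratio on this cap has absolute value at least $c'm^{-1/2}$. The right side of (D.1) is thus at least $c''m^{-1/2}$.

Finally, Proposition 3.1 replaces $\Pi[w]$ by $\Pi_n$ on the left side of (D.1), at a cost of $C\rho^mm^{-1/2}$. $\square$

## E Proof of Proposition 4.1

*Step 1: Check the assumptions.* Only $(B_3)$ needs an argument. Let $S=\sum_{t=1}^{N-1}Y_tY_{t+1}$, so that $E_\theta S=(N-1)\theta/4$. By geometric mixing, its Doob martingale has bounded increments. Hence $\log E_\theta e^{x(S-E_\theta S)}\le CNx^2$ for all real $x$. The variational inequality for relative entropy gives

$$
-L(\theta)\ge x(\theta_0-\theta)/4-Cx^2 .
$$

Optimizing in $x$ yields $-L(\theta)\ge c(\theta-\theta_0)^2$, which implies $(B_3)$.

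*Step 2: Bound $\kappa_m$.* Let $\alpha$ be the conditional mean of the last state of $A$ given $A$. Let $\beta$ be the conditional mean of the first state of $A'$ given $A'$. Then $B(A,A')=\log(1+\theta\alpha\beta)$. The filter recursion is

$$
\alpha_t=\frac{\theta\alpha_{t-1}+Y_t/2}{1+\theta\alpha_{t-1}Y_t/2},\qquad\alpha_0=0 .
$$

For $|\theta|\le1/20$ and $t\ge1$, it gives $2/5\le|\alpha_t|\le1$ and $|\partial_\theta\alpha_t|\le1+|\partial_\theta\alpha_{t-1}|/20\le20/19$. By reversibility the same bounds hold for $\beta$. Thus

$$
|\partial_\theta(\theta\alpha\beta)|\ge4/25-2/19>1/20 .
$$

Reversing all signs in one block preserves its law and reverses the sign of $\alpha\beta$. Take the alternating sum of $\partial_\theta\log p_\theta(A,A')-f_1(A)-f_2(A')$ over the four pairs $(\pm A,\pm A')$. It equals $4\,\partial_\theta\operatorname{artanh}(\theta\alpha\beta)$, whose absolute value is at least $1/5$. The triangle inequality in $L^2$ gives $\kappa_m\ge1/400$.

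*Step 3: Compare the centres.* At $\theta=0$ we have $\partial_\theta B(Y_{[1]},Y_{[2]})=Y_mY_{m+1}/4$, and $\sup|\partial_\theta^2B|=O_P(1)$. By (A.2), both $\check\theta_2$ and $\hat\theta_2$ are consistent, so they are interior maximizers with probability tending to one. Hence $|\partial_\theta w_2(\check\theta_2)|\to1/4$ in probability, while $\partial_\theta w_2(\hat\theta_2)=0$.

Between these two points, $\partial_\theta^2w_2/m\to-I_0$ uniformly in probability. It follows that

$$
\sqrt n\,|\hat\theta_2-\check\theta_2|=\{(4I_0)^{-1}+o_P(1)\}\sqrt{K/m}.
$$

Part (ii) now follows from Theorem 3.1. $\square$
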